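# A Short Convergence Proof for Differential Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Wan, Naik, and Sutton's (2021) theorem that Differential Q-learning converges almost surely, under their assumptions. We show that 1) the expected update is nonexpansive in a suitable norm, 2) the Bellman error is therefore negligible relative to the largest iterate so far, and 3) this one estimate gives both boundedness and convergence. The second step adapts an argument of Ishikawa (1976). The proof uses no differential equation and no stability or convergence theorem from stochastic approximation. Its only probabilistic tool is the convergence of $L^2$-bounded martingales. It also covers planning and off-policy prediction.

## 1. Convergence in Average-Reward Learning and Planning

In an average-reward Markov decision process (MDP), an agent tries to maximize its long-run reward per step, the *reward rate*. Convergence proofs in this setting face three difficulties. The Bellman operator is not a contraction, the estimates are not bounded in advance, and the updates are *asynchronous*, changing only some estimates at each step.

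*Differential Q-learning* was introduced by Wan, Naik, and Sutton (2021), whose main result, Theorem 1, is its convergence. Their proof extends the analysis of RVI Q-learning by Abounadi, Bertsekas, and Borkar (2001), which is based on ordinary differential equations (ODEs). Yu, Wan, and Sutton (2024) found and repaired a gap in the argument that the asynchronous iterates are bounded. Their paper and that of Wan, Yu, and Sutton (2024) together give the simplest complete proof we know of, and are the closest earlier work. That proof needs:

- Borkar and Soumyanath's (1997) convergence theorem for an auxiliary ODE;
- a comparison with the algorithm's ODE, to show that the latter is globally asymptotically stable;
- an asynchronous extension of Borkar and Meyn's (2000) stability theorem, applied to a third, scaled ODE;
- a theorem on the limit sets of bounded asynchronous iterations.

Analyses without ODEs are known in other settings. Bravo and Cominetti (2024) and Kar et al. (2026a,b) treat *synchronous* RVI Q-learning. There the reward-rate estimate shifts all values equally and can be factored out, which is not possible with asynchronous updates. Chen and Nanda (2025) and Chen et al. (2026) obtain rates for related algorithms under additional contraction or reachability conditions.

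Our first contribution is a norm in which the whole expected update, including the reward-rate estimate, is nonexpansive. We have not seen this norm used before. It removes the need for an auxiliary system.

Our second contribution is a direct estimate that replaces the separate proofs of stability and convergence. Its core is Ishikawa's (1976) argument that an averaged nonexpansive iteration with a persistent residual must travel far in one direction (see Suzuki 2005 for a version with errors). We run this argument relative to the running maximum of the iterates. Nondecreasing scalings were used in stability proofs by Tsitsiklis (1994) and Redder et al. (2023), and a running maximum of residuals by Kar et al. (2026b). Other borrowed ideas are credited, and proved, where they appear.

## 2. Convergence for Control

Let $(\mathcal S,\mathcal A,\mathcal R,p)$ be an MDP with finitely many states, actions, and rewards. Write $r(\pi,s)$ for the reward rate of a stationary policy $\pi$ started in $s$. We assume the MDP is communicating, so $r_*\doteq\sup_\pi r(\pi,s)$ is the same for all $s$ (Puterman 1994). Let $e$ be the all-ones vector, and define

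$$Tq(s,a)\doteq\sum_{s',r}p(s',r\mid s,a)\Big(r+\max_{a'}q(s',a')\Big).$$

The Bellman equation is

$$q=Tq-\bar r e. \tag{1}$$

Differential Q-learning starts from arbitrary fixed $Q_0$ and $\bar R_0$, and has a parameter $\eta>0$. After each transition it computes

$$\delta_n\doteq R_{n+1}-\bar R_n+\max_aQ_n(S_{n+1},a)-Q_n(S_n,A_n).$$

It adds $\alpha_\nu\delta_n$ to $Q_n(S_n,A_n)$ and $\eta\alpha_\nu\delta_n$ to $\bar R_n$, where $\nu$ counts the visits to $(S_n,A_n)$.

**Theorem 1** (Informal; Wan, Naik, & Sutton 2021). *Consider a communicating MDP in which (1) determines $q$ up to a constant. Under the conditions on step sizes and update frequencies in Appendix A, almost surely 1) $\bar R_n\to r_*$, 2) $Q_n$ converges to a solution of (1), and 3) $r(\pi_n,s)\to r_*$ for every $s$ and any policies $\pi_n$ greedy for $Q_n$.*

*Proof.* (Sketch; the formal statement and full proof are in Appendix A.1.) The estimate $\bar R_n$ differs by a constant from $\eta\sum Q_n$, where $\sum$ adds the entries of a vector. The expected TD errors therefore form a vector $h(Q_n)$ that depends only on $Q_n$. A small step along $h$ is nonexpansive in the norm

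$$\|z\|\doteq\max\Big\{\max z-\min z,\ \ \eta\,\big|\textstyle\sum z\big|\Big\}. \tag{2}$$

Let $m_n\doteq\max\{1,\|Q_0\|,\dots,\|Q_n\|\}$. Over a window of steps with total step size $L$, noise and asynchrony displace the iterates by only $o(m_n)$.

Let $\sigma\doteq\limsup\|h(Q_n)\|/m_n$, and take a late time at which $\sigma$ is nearly attained. By nonexpansiveness, the linear functional that measures $h(Q_n)$ was nearly as large on $h(Q_k)$ throughout the preceding window. The iterates have thus traveled about $\sigma Lm_n$ inside a ball of radius $m_n$. Since $L$ is arbitrary, $\sigma=0$.

If $m_n$ were unbounded, rescaling would give a nonconstant solution of (1) with zero rewards, which a communicating MDP does not have. So $m_n$ is bounded and $h(Q_n)\to0$. All three conclusions follow. ∎

**Remark:** Uniqueness is used only in the last line of the full proof. Without it, conclusions 1) and 3) still hold and $Q_n$ approaches the solution set of (1), as Wan, Yu, and Sutton (2024) showed with ODEs.

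*Differential Q-planning* makes the same updates with transitions drawn from a model. Our proof does not require successive transitions to form a trajectory, so it also gives the planning result.

**Theorem 2** (Informal). *Theorem 1 holds for Differential Q-planning, with the model in place of the MDP.*

## 3. Convergence for Prediction

*Differential TD-learning* evaluates a policy $\pi$ from actions drawn from a behavior policy $b$. It uses state values $V_n$ in place of $Q_n$, and replaces $\delta_n$ with

$$\frac{\pi(A_n\mid S_n)}{b(A_n\mid S_n)}\Big(R_{n+1}-\bar R_n+V_n(S_{n+1})-V_n(S_n)\Big). \tag{3}$$

**Theorem 3** (Informal; Wan, Naik, & Sutton 2021). *Suppose $\pi$ induces a unichain Markov chain, $b$ covers $\pi$, and the conditions on step sizes and update frequencies hold for states. Then, in both learning and planning, almost surely $\bar R_n$ converges to the reward rate of $\pi$ and $V_n$ converges to a solution of its Bellman equation.*

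*Proof.* See Appendix A.2. ∎

## 4. Discussion and Future Work

Our proof is short because it uses a special feature of the Differential algorithms: the reward-rate estimate is affine in the values, which gives the norm (2). The ODE theory remains more general. It handles nonlinear reference functions and the noise that arises in semi-Markov problems.

Our argument gives no rate of convergence, and a quantitative version would be of interest. It also relies on step sizes indexed by visit counts. Some such restriction is needed, since Differential TD-learning can diverge without it (Antrobius & Zhang 2026).

---

## A. Convergence Proofs

We use the following notation:

- $I\doteq\mathcal S\times\mathcal A$ and $d\doteq|I|$. The letters $i,i'$ denote elements of $I$.
- $\operatorname{sp}(z)\doteq\max z-\min z$, and $\|\cdot\|$ is the norm (2).
- $m_n\doteq\max\{1,\|Q_0\|,\dots,\|Q_n\|\}$.
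- $\tau(n)\doteq\sum_{l=0}^n\alpha_l$, and $[\cdot]$ is the integer part.

### A.1 Proof for Differential Q-learning and Differential Q-planning

We use Wan, Naik, and Sutton's general formulation, in which step $n$ updates a nonempty set $Y_n\subseteq I$. Let $\mathcal F_n$ be the history up to and including the choice of $Y_n$. For each $i\in Y_n$, a sample $(S'_n(i),R_n(i))$ is drawn whose law given $\mathcal F_n$ is $p(\cdot,\cdot\mid i)$. Put

$$\nu(n,i)\doteq\#\{k\le n:i\in Y_k\},\qquad \beta_n(i)\doteq\alpha_{\nu(n,i)}\mathbf 1\{i\in Y_n\}.$$

For $i\in Y_n$ let $\delta_n(i)\doteq R_n(i)-\bar R_n+\max_aQ_n(S'_n(i),a)-Q_n(i)$, and otherwise let $\delta_n(i)\doteq0$. The updates are

$$Q_{n+1}(i)\doteq Q_n(i)+\beta_n(i)\delta_n(i),\qquad \bar R_{n+1}\doteq\bar R_n+\eta\sum_i\beta_n(i)\delta_n(i). \tag{A.1}$$

The following are their Assumptions B.1–B.5.

**Assumption A.1.** Any state can be reached from any other under some stationary policy.

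**Assumption A.2.** Equation (1) determines $q$ up to an additive constant.

**Assumption A.3.** $\alpha_n>0$, $\sum_n\alpha_n=\infty$, and $\sum_n\alpha_n^2<\infty$.

**Assumption A.4.** For each $x\in(0,1)$, $\sup_n\alpha_{[xn]}/\alpha_n<\infty$, and $\tau([yn])/\tau(n)\to1$ uniformly in $y\in[x,1]$.

**Assumption A.5.** For some $\Delta>0$ and all $i$, $\liminf_n\nu(n,i)/(n+1)\ge\Delta$ a.s. For each $x>0$, with $N(n,x)\doteq\min\{l>n:\tau(l)-\tau(n)\ge x\}$, the ratio

$$\sum_{l=\nu(n,i)}^{\nu(N(n,x),i)}\alpha_l\ \Bigg/\sum_{l=\nu(n,i')}^{\nu(N(n,x),i')}\alpha_l$$

has a limit a.s. as $n\to\infty$, for all $i,i'$.

**Theorem A.1.** *Let Assumptions A.1–A.5 hold, in either of two cases:*

*(a) each $Y_n$ is a single pair;*

*(b) the sets $Y_n$ have any size, and $\sup\{\alpha_k/\alpha_n:xn\le k\le n\}<\infty$ for each $x\in(0,1)$.*

*Then almost surely $\bar R_n\to r_*$, $r(\pi_n,s)\to r_*$ for all $s$ and all greedy policies $\pi_n$, and $Q_n$ converges to the solution $q_\infty$ of (1) with $\eta(\sum q_\infty-\sum Q_0)=r_*-\bar R_0$.*

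Case (a) is Differential Q-learning and Differential Q-planning. It gives Theorems 1 and 2 with nothing added to the original assumptions.

The condition in (b) is Assumption A.4 with its uniformity clause applied to both of its parts. It is automatic when $\alpha_n$ is eventually nonincreasing, as Yu, Wan, and Sutton (2024) assume. Appendix B shows that without it the statement for general sets $Y_n$ is false.

#### A.1.1 Proof of Theorem A.1

Like the original proof, we begin by eliminating $\bar R_n$. By (A.1), $c\doteq\eta\sum Q_n-\bar R_n$ does not depend on $n$. Define

$$h(q)\doteq Tq-q-\big(\eta\textstyle\sum q-c\big)e,\qquad\text{so that}\qquad h(Q_n)=TQ_n-Q_n-\bar R_ne.$$

The map $h$ is Lipschitz, and there is a deterministic constant $K$ such that

$$\mathbb E[\delta_n(i)\mid\mathcal F_n]=h_i(Q_n)\ \text{ for } i\in Y_n,\qquad |\delta_n(i)|,\ |h_i(Q_n)|\le Km_n\ \text{ for all } i. \tag{A.2}$$

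The first lemma says that $q\mapsto q+h(q)/\kappa$ is nonexpansive, where $\kappa\doteq\max\{1,\eta d\}$.

**Lemma A.1.** *For all $q,q'$, $\ \|\kappa(q-q')+h(q)-h(q')\|\le\kappa\|q-q'\|$.*

*Proof.* Let $z\doteq q-q'$ and $w\doteq Tq-Tq'$. Every entry of $w$ lies in $[\min z,\max z]$. The vector on the left is $u\doteq(\kappa-1)z+w-\eta(\sum z)e$, so $\operatorname{sp}(u)\le\kappa\operatorname{sp}(z)$. Also,

$$\eta\,\Big|\sum u\Big|=\Big|(\kappa-\eta d)\,\eta\sum z+\eta\sum(w-z)\Big|\le(\kappa-\eta d)\|z\|+\eta d\operatorname{sp}(z)\le\kappa\|z\|.\qquad∎$$

The next two lemmas concern only the step sizes. The category argument in the first is familiar from regular variation (Bingham et al. 1987), and is needed only for non-monotone step sizes.

**Lemma A.2.** *If $d\ge2$, then a.s. there is a $C$ such that $\alpha_{\nu(n,i)}\le C\alpha_l$ for all $i$, all large $n$, and $n<l\le2n$.*

*Proof.* By Assumption A.5, eventually $\Delta/3\le\nu(n,i)/l\le1$. This settles case (b).

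In case (a) the counts add up to $n+1$, so eventually $\nu(n,i)/l\le1-\Delta/2$ as well. By compactness, it suffices to bound $\alpha_k/\alpha_l$ along any sequence with $l\to\infty$ and $k/l\to\theta\in(0,1)$.

The sets $F_B\doteq\{x:\alpha_{[xn]}\le B\alpha_n\text{ for all }n\}$, $B\in\mathbb N$, cover $(\theta,1)$. By Baire's theorem, some $F_B$ is dense in an open interval $J\subset(\theta,1)$. Whenever $k/n\in J$, there is then an $x\in F_B$ with $[xn]=k$, so $\alpha_k\le B\alpha_n$. Choose $y\in(0,1)$ with $\theta/y\in J$. Eventually $k/[yl]\in J$, and so $\alpha_k\le B\alpha_{[yl]}=O(\alpha_l)$. ∎

Following Yu, Wan, and Sutton (2024), we measure time by pooling the step sizes. Fix a positive integer $L$, and define

$$\bar\beta_n\doteq\frac1d\sum_i\beta_n(i),\qquad W_n\doteq\Big\{k\le n:\sum_{j=k}^{n-1}\bar\beta_j\le L\Big\}.$$

Every pair is updated infinitely often, so $\bar\beta_n\to0$ and $\sum_n\bar\beta_n=\infty$. Hence $\min W_n\to\infty$, and for $k=\min W_n$ the sum above tends to $L$.

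From now on, asymptotic statements hold on almost every sample path, for fixed $L$, **uniformly in $k\in W_n$**.

The next lemma says that all pairs receive nearly the same total step size in a window. That the limits in Assumption A.5 must equal 1 is an observation of Borkar (1998, with erratum).

**Lemma A.3.** *For every $i$, $\ \sum_{j=k}^{n-1}(\beta_j(i)-\bar\beta_j)=o(1)$.*

*Proof.* This is trivial if $d=1$, so let $d\ge2$. Fix a rational $x>0$. Divide time into blocks $(n_t,n_{t+1}]$, where $n_0\doteq1$ and $n_{t+1}\doteq N(n_t,x)$. Let $u_t(i)$ and $\bar u_t$ be the sums of $\beta_j(i)$ and $\bar\beta_j$ over block $t$. At $n=n_t$, the numerator in Assumption A.5 is

$$v_t(i)\doteq u_t(i)+\alpha_{\nu(n_t,i)}.$$

The extra term is summable in $t$. Indeed, Lemma A.2 gives $n\alpha_{\nu(n,i)}^2\le C^2\sum_l\alpha_l^2$ for large $n$. Since $\tau(2n)/\tau(n)\to1$, we also have $tx\le\tau(n_t)=O(n_t^{1/3})$. Thus $\alpha_{\nu(n_t,i)}=O(n_t^{-1/2})=O(t^{-3/2})$.

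Consequently, by Assumptions A.4 and A.5,

$$v_0(i)+\dots+v_{t-1}(i)=\tau(\nu(n_t,i))+O(1)\sim\tau(n_t)\qquad\text{for every }i.$$

The limit of $v_t(i)/v_t(i')$ exists, so by the Stolz–Cesàro theorem it is 1. Therefore

$$|u_t(i)-\bar u_t|\le o(1)\,\bar u_t+O(t^{-3/2})\qquad(t\to\infty).$$

The blocks contained in $[k,n)$ have $\sum\bar u_t\le L$, so together they contribute $o(1)$ to the sum in the lemma. At most two other blocks meet $[k,n)$. By Lemma A.2, each contributes in absolute value at most

$$\max_{i'}u_t(i')\le C\sum_{n_t<j\le n_{t+1}}\alpha_{j+1}\le Cx+o(1).$$

As $C$ does not depend on $x$, letting $x\downarrow0$ finishes the proof. ∎

Summation by parts now removes both the asynchrony and the noise.

**Lemma A.4.** $\ Q_n-Q_k=\sum_{j=k}^{n-1}\bar\beta_jh(Q_j)+o(m_n)$.

*Proof.* Fix $i$, and let $\xi_j\doteq\beta_j(i)\big(\delta_j(i)-h_i(Q_j)\big)/m_j$. By (A.2), these are martingale differences with $\sum_j\xi_j^2\le4K^2\sum_l\alpha_l^2$. Hence $\sum_j\xi_j$ converges a.s. Entry $i$ of the error in the lemma is

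$$\sum_{j=k}^{n-1}\xi_jm_j+\sum_{j=k}^{n-1}(\beta_j(i)-\bar\beta_j)\,h_i(Q_j).$$

Apply to each sum Abel's inequality,

$$\Big|\sum_{j=k}^{n-1}x_jy_j\Big|\le\max_{k\le l<n}\Big|\sum_{j=l}^{n-1}x_j\Big|\cdot\Big(|y_k|+\sum_{j=k}^{n-2}|y_{j+1}-y_j|\Big).$$

The first factor is $o(1)$ in both cases, by the convergence of $\sum\xi_j$ and by Lemma A.3. For $y_j=m_j$, the second factor is at most $m_n$. For $y_j=h_i(Q_j)$ it is $O(m_n)$, because $h$ is Lipschitz and $\|Q_{j+1}-Q_j\|_\infty\le dK\bar\beta_jm_n$. ∎

We can now prove the main estimate.

**Lemma A.5.** $\ \|h(Q_n)\|/m_n\to0$ *a.s.*

*Proof.* Let $\sigma\doteq\limsup\|h(Q_n)\|/m_n$, which is finite by (A.2). Let $n\to\infty$ along a subsequence on which this ratio tends to $\sigma$, and put $H_n\doteq\max_{k\in W_n}\|h(Q_k)\|$. Since $m_k\le m_n$ and $\min W_n\to\infty$, we also have $H_n/m_n\to\sigma$.

The norm (2) is the maximum of the linear functionals $z(i)-z(i')$ and $\pm\eta\sum z$. For each $n$, choose one of them, $\varphi$, with $\varphi(h(Q_n))=\|h(Q_n)\|$. Define the gaps

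$$g_k\doteq H_n-\varphi(h(Q_k))\in[0,2H_n],\qquad k\in W_n.$$

Then $g_n=o(m_n)$. We show that all the gaps are this small. Lemma A.4 gives

$$\|Q_n-Q_k\|\le\sum_{j=k}^{n-1}\bar\beta_jH_n+o(m_n),\qquad \varphi(Q_n-Q_k)=\sum_{j=k}^{n-1}\bar\beta_j(H_n-g_j)+o(m_n). \tag{A.3}$$

By Lemma A.1 and (A.3),

$$g_k-g_n=\varphi\big(h(Q_n)-h(Q_k)\big)\le\kappa\|Q_n-Q_k\|-\kappa\varphi(Q_n-Q_k)\le\kappa\sum_{j=k}^{n-1}\bar\beta_jg_j+o(m_n).$$

The term $j=k$ is $o(m_n)$, because $\bar\beta_k\to0$. So for some $0\le\varepsilon_n=o(m_n)$,

$$g_k\le\varepsilon_n+\kappa\sum_{k<j<n}\bar\beta_jg_j\qquad\text{for all }k\in W_n.$$

Downward induction on $k$ yields

$$g_k\le\varepsilon_n\prod_{k<j<n}(1+\kappa\bar\beta_j)\le\varepsilon_n\exp(\kappa L)=o(m_n).$$

Taking $k=\min W_n$ in (A.3), we obtain

$$2m_n\ge\varphi(Q_n-Q_k)=(\sigma L+o(1))\,m_n.$$

Thus $\sigma\le2/L$ for every $L$, and $\sigma=0$. ∎

**Boundedness.** Suppose $m_n\to\infty$. Then $\|Q_n\|=m_n$ infinitely often, so along a subsequence $Q_n/m_n\to z$ with $\|z\|=1$. Put $v(s)\doteq\max_az(s,a)$. Lemma A.5 gives, for all $s,a$,

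$$z(s,a)+\eta\sum z=\sum_{s'}p(s'\mid s,a)\,v(s').$$

The right side lies in $[\min z,\max z]$. Evaluating at a largest and at a smallest entry of $z$ shows that $\sum z=0$.

Now let $s$ minimize $v$ (cf. Wan, Yu, & Sutton 2024, Lemma 5.1). For every action $a$,

$$\sum_{s'}p(s'\mid s,a)\,v(s')=z(s,a)\le\min v,$$

so every possible successor of $s$ also minimizes $v$. By Assumption A.1, $v$ is constant, and hence so is $z$. As $\sum z=0$, we get $z=0$, a contradiction.

Therefore $Q_n$ is bounded, and Lemma A.5 gives $h(Q_n)\to0$.

**Convergence.** We finish with the usual bounds on reward rates (cf. Puterman 1994, Theorem 8.5.5). Let $\rho\in\mathbb R^I$ be the vector of expected one-step rewards, and let $P_\pi$ be the transition matrix on $I$ under a policy $\pi$. Then

$$\rho+P_\pi Q_n-Q_n\le TQ_n-Q_n=\bar R_ne+h(Q_n),$$

with equality for $\pi=\pi_n$. Multiply by $\frac1M\sum_{j=0}^{M-1}P_\pi^j$ and let $M\to\infty$. The terms in $Q_n$ on the left telescope and vanish, so for every $s$,

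$$\bar R_n-\|h(Q_n)\|_\infty\le r(\pi_n,s)\le r_*\le\bar R_n+\|h(Q_n)\|_\infty.$$

Hence $\bar R_n\to r_*$ and $r(\pi_n,s)\to r_*$. Every limit point $q$ of the bounded sequence $Q_n$ satisfies $q=Tq-r_*e$ and $\eta\sum q-c=r_*$. By Assumption A.2 there is only one such $q$, so $Q_n\to q_\infty$. ∎

### A.2 Proof for Differential TD-learning and Differential TD-planning

The formal hypotheses of Theorem 3 are that $\pi$ induces a unichain Markov chain, that $b(a\mid s)>0$ whenever $\pi(a\mid s)>0$, and that Assumptions A.3–A.5 hold with $I=\mathcal S$.

Let $\rho_\pi$ and $P_\pi$ be the expected rewards and the state transition matrix of $\pi$, and take $Tv\doteq\rho_\pi+P_\pi v$. Use the weighted error (3) as $\delta_n$ in (A.1), with the action drawn from $b$ conditionally on $\mathcal F_n$. The importance-sampling ratios are bounded, and coverage gives the required conditional mean, so (A.2) holds. The entries of $Tv-Tv'$ lie between the extremes of $v-v'$. Lemmas A.1–A.5 used no other property of $T$ or $\delta_n$, so they hold unchanged.

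The boundedness step now produces $z$ with $\sum z=0$ and $z=P_\pi z$. In a unichain Markov chain, the only solutions of $z=P_\pi z$ are constant. This gives the contradiction $z=0$, and it also supplies Assumption A.2. In the convergence step, the same telescoping shows that $\bar R_n$ is within $\|h(V_n)\|_\infty$ of the reward rate of $\pi$. The limit of $V_n$ is then identified as before. ∎

## B. Additional Discussion

### B.1 Simultaneous updates need the uniform step-size bound

This section is not used in the proofs above. It shows that if the first part of Assumption A.4 is imposed only for each $x$ separately, then (A.1) can diverge for general sets $Y_n$.

**The MDP.** There are five states, indexed modulo 5, and one action, which moves from $i$ to $i-1$. Rewards are independent fair signs $\pm1$. Assumptions A.1 and A.2 hold. Take $\eta=2$, $Q_0=0$, and $\bar R_0=0$.

**The step sizes.** For all $k$ beyond a large constant, put

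$$\mu_k\doteq2^{k^2},\quad w_k\doteq k^3\mu_k,\quad\lambda_k\doteq k^4\mu_k,\quad\gamma_k\doteq k/\mu_k,\quad J_k\doteq(\lambda_k+3w_k,\ \lambda_k+10w_k].$$

On $(\lambda_k,\lambda_{k+1}]\setminus J_k$, let $\alpha_n\doteq\max\{1/n,\ \gamma_k\min(1,2\lambda_k/n)^2\}$. Elsewhere let $\alpha_n\doteq1/\max(n,1)$.

On $(\lambda_k,\lambda_{k+1}]$, the step sizes are at most $\gamma_k$ and sum to $\Theta(k^5)$. This gives Assumption A.3 and the second part of A.4.

For the first part, note that $\alpha_n\ge1/n$ for $n\ge1$, with equality on $[\lambda_k/k,\lambda_k]$. Fix $x$ and let $l=[xn]$ be large. If $\alpha_l=1/l$, then $\alpha_l/\alpha_n\le n/l$. Otherwise $\lambda_k<l<\lambda_{k+1}/(k+1)$ for some $k$. Then $n$ lies between the end of $J_k$ and $\lambda_{k+1}$, so $\alpha_l/\alpha_n\le(n/l)^2$.

**The schedule.** Update all five states at every step, with two exceptions.

1. During $[\lambda_k/3,\lambda_k/2]$, spread some of these joint updates over two consecutive steps. Do this just often enough, $O(w_k)$ times, that every count equals $\lambda_k$ at time $\lambda_k+3w_k$.
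2. Use the middle $5w_k$ steps of $J_k$ for $k^3$ *sweeps*. A sweep updates state 0 alone $\mu_k$ times, then state 1, and so on to state 4.

Every update during $J_k$ then has step size $\gamma_k$, and $\nu(n,i)/n\to1$.

The two sums in Assumption A.5 differ only through an endpoint, $n$ or $N(n,x)$, that falls in an exceptional stretch. An endpoint of the first kind adds $O(1/\lambda_k)$ to their difference, while both sums exceed a positive constant depending on $x$. An endpoint of the second kind adds at most $\mu_k\gamma_k=k$. In that case both sums are at least $w_k\gamma_k=k^4$: eventually $\sum_{l\in J_k}\alpha_l\le7/k<x$, so the interval includes the first or the last $w_k$ steps of $J_k$. The ratio therefore tends to 1, and Assumption A.5 holds.

**Divergence.** During $J_k$, an update adds to $Q(i)$ the amount

$$\gamma_k\Big(R-\big(3Q(i)+Q(i-1)+2Q(i-2)+2Q(i-3)+2Q(i-4)\big)\Big).$$

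Ignoring rewards, $\mu_k$ consecutive updates of state $i$ multiply the inner expression by $(1-3\gamma_k)^{\mu_k}\to0$. So the linear part $G_k$ of a sweep tends to the matrix $G$ that zeroes the five inner expressions in turn. If $\zeta$ is a root of

$$f(z)\doteq3z^4+z^3+2z^2+2z+2,$$

then $(1,\zeta,\dots,\zeta^4)$ is an eigenvector of $G$ with eigenvalue $\zeta^5$.

The Schur–Cohn argument shows that some root has $|\zeta|>1$. Suppose not, and let a star denote reversal of coefficients. Then $|f^*|\le|f|$ outside the unit disk, so

$$f_1\doteq(3f-2f^*)/z=5z^3-z^2+2z+4$$

has no root there. For the same reason, neither has $(5f_1-4f_1^*)/z=9z^2-13z+14$. But the roots of this quadratic have product $14/9$, a contradiction.

The spectral radius of $G_k$ is thus eventually above a constant greater than 1. Hence some column $c_k$ of $\gamma_kG_k^{k^3}$ satisfies $\|c_k\|\to\infty$. Let $\xi$ be the corresponding state's reward on the step just before the sweeps. By linearity, the iterate after the sweeps is $\xi c_k$ plus a vector independent of $\xi$. Its norm is at least $\|c_k\|$ with probability at least $1/2$. Therefore $Q_n$ is unbounded with probability at least $1/2$.
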